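# Adaptive Finite Element Approximation of the Active Set in Planar Control Constrained Problems: Convergence without Non-Degeneracy and Optimal Rates for Regular Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an adaptive finite element method that locates the active set of a distributed, control constrained Poisson problem on a polygon. The source term is bounded, and the desired state and the control bound lie in $W^{m-2,\infty}$ and $W^{m,\infty}$, where $2\le m\le4$. The control bound is positive on the boundary, a bound for the data is known, and the elements have a fixed degree $k>2m$. Without strict complementarity or non-degeneracy, the method yields guaranteed inner approximations of the strongly active set, whose boundaries converge in the Hausdorff distance. A regular free boundary is approximated with error $O(N^{-m})$, where $N$ is the number of elements used on all levels. No deterministic algorithm based on $N$ linear functionals of the data attains a better worst-case order, and non-adaptive ones cannot improve on $N^{-m/2}$. For an arbitrary active set and tolerance $t$, we compare the method instance by instance with every such algorithm that is reliable on the data class. If the desired state lies well inside the class, the method is optimal up to an additive logarithm and a factor $t^{-\delta}$, where $\delta$ can be taken arbitrarily close to $2/k$.

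**Mathematics Subject Classification (2020).** Primary 65N30; Secondary 49M25, 65N50, 65Y20.

**Keywords.** Distributed optimal control, control constraints, adaptive finite elements, active set, free boundary, instance optimality.

## 1. Introduction

We determine how accurately, and at what cost, the active set of a control constrained problem can be computed by adaptive finite elements. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with boundary $\Gamma$, and let $0<\alpha\le1$. For data $f,y^d,\psi$, the problem reads

$$\text{minimize } J(y,u):=\tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Omega}^2\quad\text{over } H_0^1(\Omega)\times L^2(\Omega),\tag{1.1a}$$
$$\text{subject to } -\Delta y=f+u,\qquad u\le\psi\ \text{ a.e. in }\Omega.\tag{1.1b}$$

With $a(v,z):=(\nabla v,\nabla z)_{0,\Omega}$, its unique solution is characterized by a co-state $p\in H^1_0(\Omega)$ and a co-control $\sigma$ satisfying (cf. [15])

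$$a(y,v)=(f+u,v)_{0,\Omega},\qquad a(p,v)=(y^d-y,v)_{0,\Omega},\qquad v\in H_0^1(\Omega),\tag{1.2a}$$
$$u=\min(\psi,p/\alpha),\qquad \sigma=p-\alpha u.\tag{1.2b}$$

The switching function $w:=p-\alpha\psi=\sigma-\alpha(\psi-u)$ divides $\Omega$ into the sets

$$\mathcal A:=\{w>0\}=\{\sigma>0\},\qquad \mathcal I:=\{w<0\}=\{u<\psi\},\qquad \mathcal F:=\{w=0\}.\tag{1.3}$$

Here $\mathcal A$ is the strongly active set and $\mathcal I$ is the inactive set. The set $\mathcal F$ contains the free boundary and all points where strict complementarity fails. It may be fractal or have positive area. For $0<\nu\le\alpha/(2D)$, with $D$ as below, we call the data *$\nu$-regular* if $\mathcal F\ne\emptyset$ and $|w|+|\nabla w|\ge\nu$ in $\Omega$. In that case $\mathcal F$ is the free boundary and consists of closed $C^1$ curves.

Throughout, $2\le m\le4$ and $D\ge1$ are fixed, and the data belong to the class $\mathcal D$ defined by

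$$\|f\|_{L^\infty(\Omega)},\ \|y^d\|_{W^{m-2,\infty}(\Omega)},\ \|\psi\|_{W^{m,\infty}(\Omega)}\le D,\qquad \psi\ge 1/D\ \text{ on }\Gamma.\tag{1.4}$$

Spaces of non-integer order are Hölder spaces.

Adaptive finite element methods (AFEM) repeat the cycle

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.\tag{1.5}$$

For (1.1), their convergence analysis began with Gaevskaya, Hoppe, Iliash and Kieweg [8], who used the estimator of [12]. They split $\Omega$ into an active, an inactive and an undecided part, and refined the undecided part in every step. Assuming strict complementarity and non-degeneracy of the discrete problems, they studied the monotonicity of these parts and derived an asymptotic error reduction. They did not obtain a rate for the free boundary.

Later work established convergence under weak hypotheses [14] and optimal rates in the energy norm [3, 10]. Recent advances in the general theory include [6, 9]. All these results concern norms over the whole domain.

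Maximum norm estimates [16, 18] can be converted into estimates for the free boundary, as is done for obstacle problems in [4, 17]. On $\mathcal D$, however, the co-state cannot be approximated uniformly with an error below the order $N^{-m/2}$ from $N$ linear functionals (Remark 6.4). To our knowledge, neither the optimal rate for the free boundary nor a method attaining it has been known.

We show that the active set can be much cheaper to compute than the co-state. Our method uses Lagrange elements of degree $k>2m$ and has the following properties.

- For all data in $\mathcal D$, level $\ell$ yields a set $\mathcal A_\ell$ with $\{w>C2^{-m\ell}\}\subset\mathcal A_\ell\subset\mathcal A$. Its boundary converges to $\partial\mathcal A$ in the Hausdorff distance (Theorem 5.1, Corollary 5.2).
- For $\nu$-regular data, the Hausdorff error is $O(N^{-m})$ in the total number $N$ of elements. This order is optimal among deterministic algorithms using $N$ linear functionals of the data. It is twice the best order available to non-adaptive ones (Theorem 6.3).
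- For each individual instance with $\|y^d\|_{W^{m-2,\infty}}\le D/2$, however degenerate, the cost is governed by covering numbers of the sets $\{|w|\le r^m\}$. At tolerance $t$, it is at most $Ct^{-\delta}(|\log t|+M)$, where $M$ is the cost on that instance of any such algorithm that is reliable on $\mathcal D$. Here $\delta$ is any fixed number with $2/k<\delta<1/m$ (Theorem 6.2).

We count elements and data functionals, not arithmetic operations, and the discrete problems are solved exactly. The method uses constants that depend on the class $\mathcal D$; we do not give numerical values for them.

Several ingredients have precedents. The three-part splitting is taken from [8], and the control is discretized variationally as in [13]. Grading a mesh to gain local accuracy goes back to Eriksson [7], and the dyadic duality argument of Section 4 follows Schatz and Wahlbin [19]. For functions that can be evaluated directly, level set algorithms and instance-dependent bounds by packing numbers appear in [1, 2]. In our problem $w$ cannot be evaluated directly, since it depends nonlinearly on the data in all of $\Omega$. The main task is to prove that coarse elements away from the undecided set do not spoil the accuracy on it, whatever its shape.

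Section 2 introduces the discretization and Section 3 the adaptive loop. Section 4 proves a pointwise error bound on the undecided set. Convergence and the count of elements follow in Section 5, and the lower bounds in Section 6. Section 7 discusses examples.

## 2. Finite element discretization

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\Omega,\alpha,m,D$, the initial mesh, and the parameters $k,\gamma$ introduced below. We write $A\approx B$ for a two-sided bound. The space of polynomials of degree at most $q$ is $P_q$.

Let $S:L^2(\Omega)\to H^1_0(\Omega)$ be the solution operator of the Poisson equation. It maps $L^2(\Omega)$ boundedly into $H^{3/2}(\Omega)$ [11], and hence into $C^{0,1/2}(\overline\Omega)$ and $W^{1,4}(\Omega)$. Comparison with the admissible control $\psi$ gives $\|u\|_{0,\Omega}\lesssim1$. Thus $w$ is uniformly Hölder continuous. By (1.4), there is $0<r_0\le1$, depending only on $\Omega,\alpha,m,D$, such that

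$$w(x)\le-\alpha/(2D)\qquad\text{if }\operatorname{dist}(x,\Gamma)\le5r_0.\tag{2.1}$$

We set $\Omega_*:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge r_0\}$ and denote the set of corners of $\Omega$ by $\Sigma$.

Let $\mathcal T_0$ be a conforming triangulation whose element diameters $h_T$ are at most $r_0$ and which satisfies the matching condition of [21]. Meshes are refined by newest vertex bisection with conforming closure. They are uniformly shape regular and have two further properties [21, Theorems 5.1, 5.2, 6.1].

**(B1)** If the bisection of $T$, including its closure, creates $T'$, then $h_T\lesssim h_{T'}$ and $\operatorname{dist}(T,T')\lesssim h_{T'}$.

**(B2)** After $n$ such bisections, the mesh has at most $\#\mathcal T_0+Cn$ elements.

On a mesh $\mathcal T_\ell$, let $V_\ell\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$. The Scott–Zhang operator $\Pi_\ell$ onto $V_\ell$ [20] satisfies

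$$|v-\Pi_\ell v|_{1,T}\lesssim h_T^i|v|_{i+1,\omega_T},\qquad 0\le i\le k,\tag{2.2}$$

where $\omega_T$ is the element patch.

The discrete problem uses a partition $\Omega=\hat{\mathcal A}_\ell\cup\hat{\mathcal I}_\ell\cup\hat{\mathcal F}_\ell$, in which the *undecided set* $\hat{\mathcal F}_\ell$ is a union of closed elements. On $\hat{\mathcal F}_\ell$, let $\psi_\ell$ be the Lagrange interpolant of $\psi$ of degree $k$. We solve

$$\text{minimize } J(y_\ell,u_\ell)\quad\text{over } V_\ell\times L^2(\Omega),\tag{2.3a}$$
$$\text{subject to } a(y_\ell,v_\ell)=(f+u_\ell,v_\ell)_{0,\Omega},\quad v_\ell\in V_\ell,\tag{2.3b}$$
$$u_\ell=\psi\ \text{ in }\hat{\mathcal A}_\ell,\qquad u_\ell\le\psi_\ell\ \text{ in }\hat{\mathcal F}_\ell.\tag{2.3c}$$

This strictly convex problem has a unique solution. With the co-state $p_\ell\in V_\ell$ given by $a(p_\ell,v_\ell)=(y^d-y_\ell,v_\ell)_{0,\Omega}$ for $v_\ell\in V_\ell$, it satisfies

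$$u_\ell=\psi\ \text{ in }\hat{\mathcal A}_\ell,\qquad u_\ell=p_\ell/\alpha\ \text{ in }\hat{\mathcal I}_\ell,\qquad u_\ell=\min(\psi_\ell,p_\ell/\alpha)\ \text{ in }\hat{\mathcal F}_\ell.\tag{2.4}$$

The functions $y_\ell,p_\ell$ depend on the data only through $O(\#\mathcal T_\ell)$ linear functionals, namely load integrals and nodal values of $\psi$.

We also need an auxiliary state and co-state, and their errors:

$$y^*:=S(f+u_\ell),\qquad p^*:=S(y^d-y_\ell),\qquad \rho_y:=y^*-y_\ell,\qquad \rho_p:=p^*-p_\ell.\tag{2.5}$$

Both $\rho_y$ and $\rho_p$ are $a$-orthogonal to $V_\ell$.

## 3. The adaptive loop

We fix a degree $k$ and a grading exponent $\gamma$ with

$$m/k<\gamma<1/2,\tag{3.1}$$

and a constant $\Lambda>0$. Set $h_\ell:=2^{-\ell}$ and $t_\ell:=\Lambda h_\ell^m$.

Initially, $\hat{\mathcal F}_1$ is the union of all $T\in\mathcal T_0$ with $\operatorname{dist}(T,\Gamma)\ge4r_0$. Further, $\hat{\mathcal I}_1:=\Omega\setminus\hat{\mathcal F}_1$ and $\hat{\mathcal A}_1:=\emptyset$. For $\ell=1,2,\dots$ we enter (1.5) at the refinement step.

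In the step REFINE, we start from $\mathcal T_{\ell-1}$ and bisect elements as long as one of them violates

$$h_T\le h_\ell^\gamma\,\big(h_\ell+\operatorname{dist}(T,\hat{\mathcal F}_\ell)\big)^{1-\gamma},\tag{3.2a}$$
$$h_T\le h_\ell^\gamma\,\big(h_\ell^8+\operatorname{dist}(T,\Sigma)\big).\tag{3.2b}$$

A violating element has $h_T>h_\ell^9$, so this process terminates. Its result is $\mathcal T_\ell$.

In the step SOLVE, we compute the solution of (2.3). In the step ESTIMATE, we form $w_\ell:=p_\ell-\alpha\psi_\ell$ on $\hat{\mathcal F}_\ell$ and output

$$\mathcal A_\ell:=\hat{\mathcal A}_\ell\cup\{x\in\hat{\mathcal F}_\ell: w_\ell(x)>t_\ell\}.\tag{3.3}$$

In the step MARK, $\hat{\mathcal F}_{\ell+1}$ is the union of those $T\in\mathcal T_\ell$ in $\hat{\mathcal F}_\ell$ for which $\min_T|w_\ell|\le t_\ell$. The points of $\hat{\mathcal F}_\ell\setminus\hat{\mathcal F}_{\ell+1}$ are added to $\hat{\mathcal A}_\ell$ or $\hat{\mathcal I}_\ell$ according to the sign of $w_\ell$. This defines $\hat{\mathcal A}_{\ell+1}$ and $\hat{\mathcal I}_{\ell+1}$. If the undecided set becomes empty, the loop stops and all sets remain unchanged from then on.

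**Lemma 3.1.** *Every $T\in\mathcal T_\ell$ satisfies $h_\ell^9\lesssim h_T\lesssim h_\ell^\gamma$. If $T$ meets $\hat{\mathcal F}_\ell$, then $h_\ell\lesssim h_T\le h_\ell$. For $R\ge h_\ell$,*

$$h_T\lesssim R\,(h_\ell/R)^\gamma\qquad\text{if }\operatorname{dist}(T,\hat{\mathcal F}_\ell)\le3R.\tag{3.4}$$

*Proof.* The upper bounds follow from (3.2a), and the first lower bound follows from (B1).

Let $T'$ meet $\hat{\mathcal F}_1$. We may assume that $h_{T'}$ is small, so that $T'$ was created by bisecting a violating element $T$ on a level $j\le\ell$. By (B1), $\operatorname{dist}(T,\Sigma)\ge r_0$. Violation of either condition in (3.2) then implies $h_T>r_0h_j$. Hence $h_{T'}\gtrsim h_\ell$. $\square$

**Lemma 3.2.** *There holds $|y^*|_{1,\Omega}+|p^*|_{1,\Omega}+\|p_\ell\|_{L^\infty(\Omega)}+\|u_\ell\|_{L^\infty(\Omega)}\lesssim1$.*

*Proof.* Comparison with a bounded control satisfying (2.3c) gives $\|u_\ell\|_{0,\Omega}\lesssim1$. Therefore $y^*$ and $p^*$ are bounded in $H^{3/2}(\Omega)$. It follows that $\|\Pi_\ell p^*\|_{L^\infty}\lesssim1$ and that $v:=p_\ell-\Pi_\ell p^*$ satisfies $|v|_{1,\Omega}\lesssim h_\ell^{\gamma/2}$.

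With $s=36/\gamma$, an inverse estimate and the Sobolev embedding yield

$$\|v\|_{L^\infty}\lesssim h_\ell^{-18/s}\|v\|_{L^s}\lesssim h_\ell^{-\gamma/2}|v|_{1,\Omega}\lesssim1.$$

The bound for $u_\ell$ follows from (2.4). $\square$

## 4. Reliability of the threshold

In this section we fix $\ell$ and abbreviate $h=h_\ell$, $\hat{\mathcal F}=\hat{\mathcal F}_\ell$ and $\Pi=\Pi_\ell$. We assume that the decisions made so far are correct:

$$w>0\ \text{ in }\hat{\mathcal A}_\ell,\qquad w<0\ \text{ in }\hat{\mathcal I}_\ell.\tag{4.1}$$

No constant in this section depends on $\Lambda$ or on the shape of $\hat{\mathcal F}$. Our goal, Theorem 4.5, follows from Lemma 3.2 when $h$ is bounded away from zero. We therefore assume throughout that $h$ is sufficiently small.

Let $G_x$ be the Green's function of $\Omega$ with pole $x\in\Omega_*$. We use the representations

$$G_x=-\tfrac1{2\pi}\log|\cdot-x|+H_x,\qquad SG_x=\tfrac1{8\pi}|\cdot-x|^2\log|\cdot-x|+H_x'.\tag{4.2}$$

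The remainders $H_x$ and $H'_x$ are harmonic and biharmonic, respectively, and are uniformly bounded in $H^1(\Omega)$. Each of their derivatives is thus uniformly bounded on $\Omega_*$.

The first lemma treats dual solutions far from the undecided set.

**Lemma 4.1.** *Let $E\subset\hat{\mathcal F}$ be compact and non-empty, and set*

$$U:=\{x\in\Omega:\operatorname{dist}(x,E)>r_0/2\},\qquad U':=\{x\in\Omega:\operatorname{dist}(x,E)\ge r_0\}.$$

*Let $Z\in H^1(U)^n$, $n\le4$, vanish on $\Gamma$ and solve $-\Delta Z=CZ$ in $U$, where the matrix $C$ is locally constant and $|C|\lesssim1$. Then every component $Z_i$ that belongs to $H^1_0(\Omega)$ satisfies*

$$|Z_i-\Pi Z_i|_{1,U'}\lesssim h^m\|Z\|_{1,U}.$$

*Proof.* Cover the part of $U'$ at distance at least $h^8$ from $\Sigma$ by discs $B$ of radius $\lambda=c\min(r_0,\operatorname{dist}(\text{center},\Sigma))$. For small $c$, this can be done so that the doubled discs have bounded overlap, meet at most one side of $\Omega$, and satisfy $2B\cap\Omega\subset U$.

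Interior regularity, combined with odd reflection at a side, gives

$$\lambda^k|Z|_{k+1,B\cap\Omega}\lesssim\|Z\|_{1,2B\cap\Omega}.$$

By (3.2), the elements there have diameter $\lesssim h^\gamma\lambda$. According to (2.2), this part contributes $\lesssim h^{\gamma k}\|Z\|_{1,U}$.

The remaining part, together with its patches, has area $\lesssim h^{16}$. Multiplying $Z_i$ by a cut-off function and using the $W^{1,4}$ regularity of $S$, we bound $\nabla Z_i$ in $L^4$ near $\Sigma$ by $C\|Z\|_{1,U}$. By (2.2) with $i=0$ and Hölder's inequality, this part contributes $\lesssim h^4\|Z\|_{1,U}$. Since $m\le4$ and $m<\gamma k$, the assertion follows. $\square$

For the next two lemmas, fix $x\in\hat{\mathcal F}$ and put $B_r:=B(x,r)\cap\Omega$. Let $(q,\mu)$ be either $(2,2)$ or $(4,m)$. We consider $z=Sg$ with

$$|z|_{1,\Omega}\lesssim1,\qquad \inf_{Q\in P_{q-2}}\|g-Q\|_{0,B_r}\lesssim r^{\mu-1},\quad h\le r\le r_0.\tag{4.3}$$

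**Lemma 4.2.** *For $h\le r\le r_0$ there is $P\in P_q$ such that*

$$|z-P|_{1,B_r}+r^{-1}\|z-P\|_{0,B_r}+|(z-P)(x)|\lesssim r^\mu.\tag{4.4}$$

*Proof.* Let $P$ attain $e(r):=\min_{P\in P_q}|z-P|_{1,B_r}$, normalized so that $z-P$ has mean zero on $B_r$. Take $Q$ as in (4.3), and let $v\in H_0^1(B_r)$ solve $-\Delta v=g-Q$. By scaling,

$$|v|_{1,B_r}+\|v\|_{L^\infty(B_r)}\lesssim r^\mu.$$

The Laplacian of $V:=z-P-v$ lies in $P_{q-2}$, so that $\Delta^qV=0$. Interior estimates and Poincaré's inequality give

$$\sup_{B_{r/2}}|D^iV|\lesssim r^{-i}\,(e(r)+r^\mu),\qquad 0\le i\le q+1.\tag{4.5}$$

Approximating $V$ by its Taylor polynomial, we obtain

$$e(\theta r)\le C\theta^{q+1}e(r)+Cr^\mu,\qquad 0<\theta\le1/2.$$

Since $\mu<q+1$, we can fix $\theta$ with $C\theta^{q+1}\le\theta^\mu/2$. Iteration from $r=r_0$, together with the monotonicity of $e$, shows $e(r)\lesssim r^\mu$. Poincaré's inequality and (4.5) with $i=0$ bound the other two terms in (4.4). $\square$

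**Lemma 4.3.** *Let $z_\ell\in V_\ell$ be the Galerkin approximation of $z$, and let $\rho:=z-z_\ell$. Then*

$$|\rho|_{1,B_r}+r^{-1}\|\rho\|_{0,B_r}\lesssim r^\mu\quad\text{for } r\ge h,\qquad |\rho(x)|\lesssim h^\mu.\tag{4.6}$$

*Proof.* Let $L$ be a constant to be fixed below. By (3.4), we can take it so large that, for $R\ge Lh$, the patches of all elements within distance $3R$ of $\hat{\mathcal F}$ have diameter at most $R/16$. Set

$$b(r):=|\rho|_{1,B_r},\qquad X:=\sup_{r\ge Lh}r^{-\mu}b(r)<\infty.$$

Radii $r\ge r_0/16$ contribute $\lesssim1$ to $X$. Let therefore $Lh\le r\le r_0/16$.

We use the local energy estimate of [5, Theorem 3.4]. It holds on shape regular meshes whose elements meeting $B_{2r}$ have diameter at most $r/16$, and it states that

$$b(r)\lesssim\inf_{v\in V_\ell}\big(|z-v|_{1,B_{2r}}+r^{-1}\|z-v\|_{0,B_{2r}}\big)+r^{-1}\|\rho\|_{0,B_{2r}}.\tag{4.7}$$

Since $q\le k$, we may choose $v$ to coincide on $B_{2r}$ with the polynomial from Lemma 4.2. The infimum is thus $\lesssim r^\mu$.

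To estimate the last term, let $\varphi$ be supported in $B_{2r}$ with $\|\varphi\|_{0,\Omega}=1$, and put $Z:=S\varphi$. Then

$$(\rho,\varphi)_{0,\Omega}=a(\rho,Z-\Pi Z),\qquad\|\varphi\|_{L^1}\lesssim r.$$

We distinguish three regions.

- On $B_{8r}$, interior $H^2$ regularity and (3.4) give $|Z-\Pi Z|_{1,B_{8r}}\lesssim r(h/r)^\gamma$.
- Let $R=2^i\,8r\le r_0$, $i\ge0$. On the patches meeting $B_{2R}\setminus B_R$, (4.2) gives $|D^{k+1}Z|\lesssim rR^{-k-1}$. Hence $|Z-\Pi Z|_{1,B_{2R}\setminus B_R}\lesssim r(h/R)^{\gamma k}$.
- Outside $B_{r_0}$, Lemma 4.1 with $E=\{x\}$ gives the bound $rh^m$, because $\|Z\|_{1,U}\lesssim r$ by (4.2).

Taking the supremum over $\varphi$ and using $\gamma k>m\ge\mu$, we find

$$r^{-1}\|\rho\|_{0,B_{2r}}\lesssim (h/r)^\gamma b(8r)+\sum_R(h/R)^{\gamma k}b(2R)+h^m\lesssim r^\mu\,(L^{-\gamma}X+1).\tag{4.8}$$

The constants in (4.7) and (4.8) do not depend on $L$. Consequently $X\le C+CL^{-\gamma}X$, and a sufficiently large $L$ gives $X\lesssim1$. Together with (4.8), this proves the first assertion for $Lh\le r\le r_0/16$. Smaller radii are covered by monotonicity, and larger ones by $\|\rho\|_{1,\Omega}\lesssim1$.

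Finally, take $P$ from Lemma 4.2 with $r=h$, and an element $T\ni x$. By Lemma 3.1, $T\subset\overline{B_h}$ and $h_T\approx h$. An inverse estimate yields

$$|\rho(x)|\lesssim|(z-P)(x)|+h^{-1}\|P-z_\ell\|_{0,T}\lesssim h^\mu.\qquad\square$$

**Lemma 4.4.** *For every $x\in\hat{\mathcal F}$, (4.6) holds for $\rho_y$ with $\mu=2$ and for $\rho_p$ with $\mu=m$. Moreover, for $R\ge h$ and $O_R:=\{x\in\Omega:\operatorname{dist}(x,\hat{\mathcal F})<R\}$,*

$$|\rho_y|_{1,O_R}\lesssim R,\qquad|\rho_p|_{1,O_R}\lesssim R^{m-1}.\tag{4.9}$$

*Proof.* By Lemma 3.2, $f+u_\ell$ is bounded. Thus $z=y^*$ satisfies (4.3) with $(q,\mu)=(2,2)$.

The right-hand side for $p^*$ is $y^d-y^*+\rho_y$. In $L^2(B_r)$, its three terms are approximated by quadratic polynomials with errors $\lesssim r^{m-1}$, $r^3$ and $r^3$. This follows from (1.4), (4.4) and (4.6), respectively. Since $m\le4$, $z=p^*$ satisfies (4.3) with $(q,\mu)=(4,m)$.

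For $R\le1$, the set $O_R$ is covered by $\lesssim R^{-2}$ discs of radius $2R$ centered in $\hat{\mathcal F}$. Summing the squares of (4.6) gives (4.9). For $R>1$ it is trivial. $\square$

It remains to control the coupling through the control constraint.

**Theorem 4.5.** *Let the data belong to $\mathcal D$, and assume (3.1) and (4.1). There is a constant $C_0$, depending only on $\Omega,\alpha,m,D,\mathcal T_0,k,\gamma$, such that*

$$\max_{\hat{\mathcal F}_\ell}|w-w_\ell|\le C_0h_\ell^m.\tag{4.10}$$

*Proof.* On $\hat{\mathcal F}$ we have $|\psi-\psi_\ell|\lesssim h^m$ and, by Lemma 4.4, $|\rho_p|\lesssim h^m$. It therefore suffices to bound $\vartheta:=p-p^*$ at a point $x\in\hat{\mathcal F}$.

*Step 1: error representation.* By (1.2b), (2.4) and (4.1),

$$u-u_\ell=\alpha^{-1}\chi\,(\vartheta+\rho_p)+\omega.\tag{4.11}$$

Here $0\le\chi\le1$, with $\chi=0$ in $\hat{\mathcal A}_\ell$ and $\chi=1$ in $\hat{\mathcal I}_\ell$. The function $\omega$ is supported in $\hat{\mathcal F}$ and satisfies $|\omega|\le|\psi-\psi_\ell|\lesssim h^m$. Since $w$ is continuous, (4.1) shows that $\chi$ is locally constant in $\Omega\setminus\hat{\mathcal F}$. Furthermore,

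$$\vartheta=-S\rho_y-S^2(u-u_\ell).\tag{4.12}$$

Write $G=G_x$, and define $\xi$ and $\eta$ by

$$\xi+\alpha^{-1}S^2(\chi\xi)=SG,\qquad \eta:=\alpha^{-1}S(\chi\xi).$$

Testing the first equation with $\chi\xi$ gives $\|\chi\xi\|_{0,\Omega}\le\|SG\|_{0,\Omega}$. By the Fredholm alternative, $\xi$ exists and $\|\xi\|_{0,\Omega}\lesssim1$. Interior regularity yields

$$\|\eta\|_{2,\Omega_*}+\|S\eta\|_{4,\Omega_*}\lesssim1.\tag{4.13}$$

From (4.11) and (4.12),

$$\begin{aligned}(SG,u-u_\ell)_{0,\Omega}&=(\xi,u-u_\ell)_{0,\Omega}-\alpha^{-1}(\chi\xi,\vartheta+S\rho_y)_{0,\Omega}\\&=a(\eta,\rho_p)+(\xi,\omega)_{0,\Omega}-(\eta,\rho_y)_{0,\Omega}.\end{aligned}$$

Evaluating (4.12) at $x$, we obtain

$$\vartheta(x)=-a(SG,\rho_y)+a(S\eta,\rho_y)-a(\eta,\rho_p)-(\xi,\omega)_{0,\Omega}.\tag{4.14}$$

The last term is $O(h^m)$. In the other three, Galerkin orthogonality allows us to subtract the interpolant of the first argument. In what follows, $L$ is the constant from Lemma 4.3, and $R$ runs through the numbers $2^iLh\le r_0$, $i\ge0$.

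*Step 2: the first term.* On $B_{Lh}$ we use (4.2) and the fact that $\Pi$ reproduces $|\cdot-x|^2\log h$ there. This gives $|SG-\Pi SG|_{1,B_{Lh}}\lesssim h^2$.

Near $B_{2R}\setminus B_R$ we have $|D^{k+1}SG|\lesssim R^{1-k}$. The interpolation error on this annulus is thus $\lesssim R^2(h/R)^{\gamma k}$.

Outside $B_{r_0}$, Lemma 4.1 applies to $Z=(G,SG)$ with $E=\{x\}$. Using (4.6) for $\rho_y$, we get

$$|a(SG,\rho_y)|\lesssim h^4+\sum_RR^4(h/R)^{\gamma k}+h^m\lesssim h^m.$$

*Step 3: the second and third terms.* By (2.2) and (4.13), the interpolation errors of $\eta$ and $S\eta$ on $O_{Lh}$ are $\lesssim h$ and $\lesssim h^3$, respectively.

Next, cover the layer $O_{2R}\setminus O_R$ and its patches by discs $B$ of radius $R/4$ centered in the layer, such that the discs $2B$ have bounded overlap. These doubled discs lie in $\Omega_*\setminus\hat{\mathcal F}$. On each of them $\chi$ is constant, and

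$$\Delta^2\xi+\alpha^{-1}\chi\xi=0,\qquad-\Delta\eta=\alpha^{-1}\chi\xi,\qquad-\Delta S\eta=\eta.$$

Interior estimates, applied successively to $\xi$, $D^2\eta$ and $D^4S\eta$, give

$$R^{k-1}|\eta|_{k+1,B}+R^{k-3}|S\eta|_{k+1,B}\lesssim\|\xi\|_{0,2B}+|\eta|_{2,2B}+|S\eta|_{4,2B}.$$

We sum the squares and use (2.2), (3.4) and (4.13). The interpolation errors of $\eta$ and $S\eta$ on the layer are then $\lesssim R(h/R)^{\gamma k}$ and $\lesssim R^3(h/R)^{\gamma k}$, respectively.

Outside $O_{r_0}$, we apply Lemma 4.1 with $E=\hat{\mathcal F}$ to $Z=(G,SG,\eta,S\eta)$. This vector solves a system of the required form because $\xi=SG-S\eta$, and $\|Z\|_{1,U}\lesssim1$.

Combining the three regions with (4.9), we arrive at

$$|a(\eta,\rho_p)|+|a(S\eta,\rho_y)|\lesssim h^m+\sum_R(R^m+R^4)(h/R)^{\gamma k}\lesssim h^m.$$

In view of (4.14), this proves (4.10). $\square$

## 5. Convergence result

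From now on we fix $\Lambda\ge C_0$, and generic constants may depend on $\Lambda$. The Hausdorff distance is denoted by $d_H$.

**Theorem 5.1.** *For all data in $\mathcal D$ and all $\ell\ge1$,*

$$\hat{\mathcal A}_\ell\subset\hat{\mathcal A}_{\ell+1}\subset\mathcal A,\qquad\hat{\mathcal I}_\ell\subset\hat{\mathcal I}_{\ell+1}\subset\mathcal I,\qquad\mathcal F\subset\hat{\mathcal F}_{\ell+1}\subset\hat{\mathcal F}_\ell,\tag{5.1}$$
$$\{w>2t_\ell\}\subset\mathcal A_\ell\subset\mathcal A.\tag{5.2}$$

*Every point of $\hat{\mathcal F}_{\ell+1}$ lies within distance $h_\ell$ of $\{|w|\le2t_\ell\}$.*

*Proof.* By (2.1), condition (4.1) holds for $\ell=1$. If it holds on level $\ell$, then Theorem 4.5 gives $|w-w_\ell|\le t_\ell$ on $\hat{\mathcal F}_\ell$. Hence $w$ has the sign of $w_\ell$ wherever $|w_\ell|>t_\ell$. This proves (4.1) on level $\ell+1$, as well as (5.1) and (5.2).

An element retained in the step MARK has diameter at most $h_\ell$. It contains a point with $|w_\ell|\le t_\ell$, and at that point $|w|\le2t_\ell$. $\square$

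**Corollary 5.2.** *If $\mathcal F\ne\emptyset$, then $d_H(\hat{\mathcal F}_\ell,\mathcal F)\to0$. If $\mathcal A\neq\emptyset$, then $d_H(\partial\mathcal A_\ell,\partial\mathcal A)\to0$.*

*Proof.* By Theorem 5.1, the compact sets $\hat{\mathcal F}_\ell$ decrease to $\mathcal F$. This gives the first assertion.

Let $0<\varepsilon<r_0$. On the points of $\mathcal A$ at distance at least $\varepsilon$ from $\partial\mathcal A$, the function $w$ has a positive lower bound. For large $\ell$, (5.2) shows that these points are interior to $\mathcal A_\ell$. Since $\partial\mathcal A_\ell\subset\overline{\mathcal A}$, the set $\partial\mathcal A_\ell$ lies within distance $\varepsilon$ of $\partial\mathcal A$.

Conversely, by compactness there is $c>0$ such that each $x\in\partial\mathcal A$ is within distance $\varepsilon$ of a point $x'$ with $w(x')>c$. For large $\ell$ we have $x'\in\mathcal A_\ell$ and $x\notin\mathcal A_\ell$. The segment from $x$ to $x'$ therefore meets $\partial\mathcal A_\ell$. $\square$

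To describe the cost, we introduce a quantity that depends only on the exact solution:

$$n(r):=\text{the least number of discs of radius } r\text{ that cover }\{|w|\le r^m\}.\tag{5.3}$$

We abbreviate $n_i:=n(2^{-i})$. Note that $n(r)\lesssim n(2r)$ and $n(r)\lesssim1+r^{-2}$. Let $N_\ell:=\sum_{j\le\ell}\#\mathcal T_j$ be the number of elements on all meshes generated up to level $\ell$.

**Theorem 5.3.** *For all data in $\mathcal D$ and all $\ell\ge1$,*

$$N_\ell\lesssim2^{2\gamma\ell}\Big(\ell+\sum_{i=0}^\ell2^{-2\gamma i}n_i\Big).\tag{5.4}$$

*Proof.* Fix an integer $\kappa\ge0$ with $2^{m\kappa}\ge2^{m+1}\Lambda$. By the last assertion of Theorem 5.1, for $j\ge2$ and $0\le i\le j$ the set $\hat{\mathcal F}_j$ is covered by $\lesssim n_{i-\kappa}$ discs of radius $2^{-i}$. Level $j=1$ requires only boundedly many bisections.

We count all descendants $T$ of $\mathcal T_0$ that violate (3.2a) on level $j\ge2$. Put $R_T:=(h_T/h_j^\gamma)^{1/(1-\gamma)}$. Violation means

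$$R_T>h_j+\operatorname{dist}(T,\hat{\mathcal F}_j).$$

If $2^{-i-1}<R_T\le2^{-i}$ with $0\le i\le j$, then $T$ is within distance $2^{-i}$ of $\hat{\mathcal F}_j$, and $h_T\approx2^{-i}2^{-\gamma(j-i)}$. There are $\lesssim n_{i-\kappa}2^{2\gamma(j-i)}$ such triangles. If $R_T>1$, then $h_T>h_j^\gamma$, which leaves $\lesssim2^{2\gamma j}$ triangles.

A triangle violating (3.2b) satisfies $h_T>h_j^9$ and $\operatorname{dist}(T,\Sigma)<h_Th_j^{-\gamma}$. There are $\lesssim2^{2\gamma j}$ of them in each of $O(j)$ dyadic size classes.

The number of violating elements bisected on level $j$ is therefore bounded by the right-hand side of (5.4) with $j$ in place of $\ell$. Now (B2) and two summations of geometric series give (5.4). $\square$

## 6. Optimality property

We compare the adaptive loop with arbitrary algorithms, in the sense of information-based complexity [22]. An *algorithm* evaluates finitely many linear functionals of $(f,y^d,\psi)$ and returns a set. Each functional, the decision to stop, and the output may depend deterministically on the values obtained so far. The algorithm is *non-adaptive* if its functionals are fixed in advance.

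We call an algorithm *$t$-reliable* if, for all data in $\mathcal D$, its output $\mathcal A'$ satisfies

$$\{w>t\}\subset\mathcal A'\subset\{w\ge-t\}.\tag{6.1}$$

By Theorem 5.1, the adaptive loop stopped on level $\ell$ is $2t_\ell$-reliable. It evaluates $\lesssim N_\ell$ functionals.

**Lemma 6.1.** *There are constants $K\ge1$ and $r_1>0$ with the following property. Let data in $\mathcal D$ with $\|y^d\|_{W^{m-2,\infty}}\le D/2$ be given, together with $M$ linear functionals. Let $r\le r_1$, and let $x_0,\dots,x_M\in\Omega_*$ be points at mutual distance at least $Kr$.*

*Then there are an index $i$ and a function $e$ such that the data $(f,y^d\pm e,\psi)$ belong to $\mathcal D$ and give the same values of the functionals. The corresponding switching functions satisfy*

$$\pm(w^\pm-w)(x_i)\ge3r^m,\qquad\|w^\pm-w\|_{W^{1,\infty}(\Omega_*)}\lesssim r^{m-1}.\tag{6.2}$$

*The index $i$ and the function $e$ depend only on $r$, the points and the functionals.*

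*Proof.* Let $0\le\phi\le1$ be smooth and supported in the unit disc, with $\phi(0)=1$. We write $K=K_1K_2$ with $K_2\ge4$, require $Kr_1\le r_0$, and set $R:=K_1r$. Define

$$\varphi:=c_1R^m\sum_{j=0}^M\beta_j\,\phi\Big(\frac{\cdot-x_j}R\Big),\qquad e:=-\Delta\varphi.$$

The summands have disjoint supports in $\Omega$. There is a non-zero vector $(\beta_j)$ for which the $M$ functionals vanish on $(0,e,0)$. We normalize it so that $\max_j|\beta_j|=\beta_i=1$. For a sufficiently small constant $c_1$, we have $\|e\|_{W^{m-2,\infty}}\le D/2$.

Let $d^\pm$ be the change of the optimal control. Since $Se=\varphi$,

$$w^\pm-w=p^\pm-p=\pm\varphi-S^2d^\pm.$$

By (1.2b), $\alpha\|d^\pm\|_{0,\Omega}^2\le(p^\pm-p,d^\pm)_{0,\Omega}$. It follows that $\alpha\|d^\pm\|_{0,\Omega}\le\|\varphi\|_{0,\Omega}$.

The separation of the points implies $(M+1)(Kr)^2\lesssim1$. Hence

$$\|S^2d^\pm\|_{W^{1,\infty}(\Omega_*)}\lesssim\|\varphi\|_{0,\Omega}\lesssim c_1R^m/K_2.$$

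We choose $K_2$ so that the left-hand side is at most $c_1R^m/2$, and then $K_1$ so that $c_1K_1^m\ge6$. Since $\varphi(x_i)=c_1R^m$, this proves (6.2). $\square$

**Theorem 6.2.** *Let data in $\mathcal D$ with $\|y^d\|_{W^{m-2,\infty}}\le D/2$ be given. Let $0<t\le1/2$, and let $\ell\ge1$ be the first level with $2t_\ell\le t$. Suppose that some $t$-reliable algorithm evaluates $M$ functionals on these data. Then*

$$\max_{0\le i\le\ell}n_i\lesssim M+1,\qquad N_\ell\lesssim t^{-2\gamma/m}\,\big(|\log t|+M\big).\tag{6.3}$$

*The constants do not depend on the data or on the competing algorithm.*

*If moreover $n(r)\approx r^{-\beta}$ for $0<r\le1$ with some $\beta>2\gamma$, then*

$$N_\ell\lesssim t^{-\beta/m}\lesssim M+1,\tag{6.4}$$

*where the constants also depend on $\beta$ and on those in this equivalence.*

*Proof.* Decreasing $r_1$ if necessary, we may assume by (2.1) that $\{|w|\le r^m\}\subset\Omega_*$ for $r\le r_1$. Let $t^{1/m}\le r\le r_1$.

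Suppose that $\{|w|\le r^m\}$ contains $M+1$ points at mutual distance at least $Kr$. Apply Lemma 6.1 to the functionals evaluated on the given data. The algorithm then runs identically on both perturbed data sets and returns the same set $\mathcal A'$ for them. However,

$$w^+(x_i)\ge2r^m>t,\qquad w^-(x_i)\le-2r^m<-t.$$

By (6.1), the point $x_i$ would have to lie both in $\mathcal A'$ and outside it.

A maximal $Kr$-separated subset therefore has at most $M$ points. The discs of radius $Kr$ around them cover $\{|w|\le r^m\}$, whence $n(r)\lesssim M$.

For $r>r_1$ we have $n(r)\lesssim1$. Since $2^{-\ell}\approx t^{1/m}$, the remaining radii $2^{-\ell}\le r<t^{1/m}$ are covered by boundedly many applications of $n(r)\lesssim n(2r)$. This proves the first estimate in (6.3). The other assertions follow by inserting it, or $n_i\approx2^{\beta i}$, into (5.4). $\square$

By (3.1), the exponent $\delta=2\gamma/m$ in (6.3) can be any number between $2/k$ and $1/m$. It can thus be made arbitrarily small by raising the degree. We do not prove optimality up to a constant factor for every instance. Since $2\gamma<1$, it does hold whenever $n(r)\approx r^{-\beta}$ with $1\le\beta\le2$.

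We now turn to the Hausdorff error for regular free boundaries. In the next theorem, constants may also depend on $\nu$.

**Theorem 6.3.**

*(i) For $\nu$-regular data in $\mathcal D$ and all $\ell\ge\ell_0(\nu)$,*

$$d_H(\partial\mathcal A_\ell,\mathcal F)\lesssim N_\ell^{-m}.\tag{6.5}$$

*The same bound holds for the boundary of the discrete active set $\hat{\mathcal A}_\ell\cup\{x\in\hat{\mathcal F}_\ell:u_\ell(x)=\psi_\ell(x)\}$.*

*(ii) Let $\nu$-regular data in $\mathcal D$ with $\|y^d\|_{W^{m-2,\infty}}\le D/2$ be given, and let $N$ be sufficiently large. Consider any algorithm that evaluates at most $N$ functionals and returns an approximation of $\mathcal F$. Its Hausdorff error is $\gtrsim N^{-m}$, either for these data or for $\nu/2$-regular data in $\mathcal D$ that differ from them only in $y^d$.*

*(iii) Let $D$ be sufficiently large, depending on $\Omega$ and $m$. Then there is $\nu>0$ such that, for large $N$, every non-adaptive algorithm with $N$ functionals has Hausdorff error $\gtrsim N^{-m/2}$ for some $\nu$-regular data in $\mathcal D$.*

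*Proof.* (i) By interior regularity, $w$ is uniformly bounded in $C^{1,1/2}(\Omega_*)$. Around each point where $|w|$ is sufficiently small, there is therefore a disc of fixed radius on which one directional derivative of $w$ is at least $\nu/4$.

Consequently, $\mathcal F$ is covered by boundedly many uniformly Lipschitz graphs, and it contains an arc of diameter $\gtrsim1$. Moreover, $\operatorname{dist}(x,\mathcal F)\lesssim|w(x)|$. It follows that $n(r)\approx r^{-1}$, and (5.4) gives $N_\ell\lesssim2^\ell$.

By (5.2) and (4.10), each of the two sets in question satisfies (6.1) with $t=2t_\ell$. Its boundary thus lies in $\{|w|\le2t_\ell\}$, and hence within distance $Ct_\ell$ of $\mathcal F$.

Conversely, for large $\ell$, every point of $\mathcal F$ is the midpoint of a segment of length $Ct_\ell$ with $w>2t_\ell$ at one end and $w<-2t_\ell$ at the other. This segment meets the boundary of the set. The Hausdorff distance is therefore $\lesssim t_\ell\lesssim N_\ell^{-m}$.

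(ii) For $r=c/N$ with small $c$, the set $\mathcal F$ contains $N+1$ points at mutual distance at least $Kr$. Lemma 6.1 yields data that the algorithm cannot distinguish from the given ones and for which $w^+(x_i)\ge3r^m$.

By (2.1) and (6.2), these data are $\nu/2$-regular for large $N$. Since $w^+$ is uniformly Lipschitz continuous in the interior, its zero set has distance $\gtrsim r^m$ from $x_i\in\mathcal F$. The common output of the algorithm is thus at Hausdorff distance $\gtrsim N^{-m}$ from one of the two free boundaries.

(iii) For any $\psi$, the data

$$y^d=0,\qquad f=-\min(\psi,0)\tag{6.6}$$

have the solution $y=p=0$, $u=\min(\psi,0)$. In this case $w=-\alpha\psi$.

Fix a disc $B(\bar x,4s_0)\subset\Omega$, and take $\psi=|\cdot-\bar x|^2-s^2$ with $s_0\le s\le2s_0$. For large $D$, these data belong to $\mathcal D$. They are $2\nu$-regular for a fixed $\nu>0$, and their free boundaries fill the annulus $s_0\le|x-\bar x|\le2s_0$.

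For $r=cN^{-1/2}$, this annulus contains $N+1$ points at mutual distance at least $Kr$. The functionals are fixed, so Lemma 6.1 provides $e$ and $i$ independently of $s$. We choose $s=|x_i-\bar x|$ and conclude as in (ii). $\square$

**Remark 6.4.** Apply Lemma 6.1 to $N+1$ points of a square grid, with $r\approx N^{-1/2}$. Since $w^\pm-w=p^\pm-p$, every algorithm using $N$ functionals, adaptive or not, has worst-case error $\gtrsim N^{-m/2}$ for $p$ in $L^\infty(\Omega)$. The rate (6.5) therefore cannot be deduced from a uniform error bound for the co-state on $\mathcal D$.

## 7. Examples

The data (6.6) show that no geometric property of $\mathcal F$ can be expected in general. Let $E\subset\Omega$ be any non-empty compact set, and let $\psi$ be the $m$-th power of a regularized distance to $E$. For large $D$ these data belong to $\mathcal D$, and $\mathcal F=E$.

Here $n(r)$ is comparable to the number of discs of radius $r$ needed to cover $E$. Suppose that this number is of order $r^{-\beta}$ with $\beta>2\gamma$, as for a self-similar Cantor set of dimension $\beta$. Theorem 6.2 then shows that the adaptive loop reaches tolerance $t$ with $O(t^{-\beta/m})$ elements. Every $t$-reliable algorithm needs a comparable number of functionals on these data. The loop is given neither $E$ nor $\beta$.

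The test problem of [8] has $\Omega=(0,1)^2$, $f=0$, $\psi=1$ and a piecewise polynomial $y^d\in W^{2,\infty}(\Omega)$. It belongs to $\mathcal D$ with $m=4$ and sufficiently large $D$. For $k\ge9$ and each fixed $\alpha$, Theorem 5.1 and Corollary 5.2 apply without further hypotheses. If the free boundary is regular, it is approximated with Hausdorff error $O(N^{-4})$. These statements are consequences of the analysis; no numerical experiments have been carried out.
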